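\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\B}{{\mathbf{B}}}
\newcommand{\D}{{\mathbf{D}}}
\newcommand{\E}{{\mathbf{E}}}
\newcommand{\M}{{\mathbf{M}}}
\newcommand{\U}{{\mathbf{U}}}
\newcommand{\V}{{\mathbf{V}}}
\newcommand{\Z}{{\mathbf{Z}}}
\newcommand{\bP}{{\mathbf{P}}}
\newcommand{\bR}{{\mathbf{R}}}
\newcommand{\bW}{{\mathbf{W}}}
\newcommand{\Zopt}{{\mathbf{Z}^*}}
\newcommand{\Wopt}{{\mathbf{W}^*}}
\newcommand{\Id}{{\mathbf{Id}}}
\newcommand{\bSigma}{{\mathbf{\Sigma}}}
\newcommand{\bDelta}{{\mathbf{\Delta}}}
\newcommand{\bu}{{\mathbf{u}}}
\newcommand{\bv}{{\mathbf{v}}}
\newcommand{\x}{{\mathbf{x}}}
\newcommand{\z}{{\mathbf{z}}}

\begin{document}

\title{A Short Convergence Proof for\\ Fast Structured Dictionary Learning}
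\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A unitary sparsifying transform can be learned from data by alternating between hard thresholding and a singular value decomposition. Ravishankar, Ma, and Needell used series expansions of matrix functions to show that, from a nearby starting point, this method converges linearly to the model that generated the data. We give a short, self-contained proof of their theorem, in which the expansions are replaced by one exact identity for a pair of singular vectors. The same argument covers orthogonal and general coefficient matrices. It needs a weaker spectral assumption and gives an explicit radius and a smaller contraction factor. An example shows that the limiting factor is attained.

\medskip\noindent
\emph{Keywords:} Transform learning, Dictionary learning, Alternating minimization, Linear convergence, Singular vectors.
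\end{abstract}

\section{Introduction} \label{sec1}
Many methods in signal and image processing rely on a transform in which the signals are sparse, and it often pays to learn this transform from examples. If the transform is required to be unitary, both steps of the natural alternating algorithm have closed forms. This note gives a simple explanation of why that algorithm recovers the underlying model. We first review earlier analyses, and then describe the algorithm and our contribution.

\subsection{Background}
Alternating schemes for learning orthogonal dictionaries and transforms have been applied to image restoration \cite{bao13}, and such schemes or their variants are known to converge to critical points \cite{bao15, rb15}. Recovery of a generative model is a stronger property. Agarwal et al.~\cite{agarwal} proved it locally for overcomplete dictionaries with $\ell_1$ sparse coding. For the unitary problem with $\ell_0$ constraints, it was proved by Ravishankar, Ma, and Needell \cite[Theorems 2.1 and 2.2]{rmn} (see also \cite{rmnconf}), and theirs is the result that we reprove.

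The difficulty lies in the operator update. In \cite{rmn}, the update is written as the product of a matrix inverse and a matrix square root, and both factors are expanded in Taylor series. General coefficient matrices require a further computation with Kronecker sums, and the remainders are treated in an appendix. Liang et al.~\cite{liang} later obtained guarantees for a related algorithm with random coefficients, including for non-orthogonal dictionaries. Their analysis imports the first-order estimate of \cite{rmn}, together with its remainder term.

The operator update computes an orthogonal polar factor, whose sensitivity is a classical subject. Li~\cite{li} showed that the polar factors of nonsingular $\mathbf{A},\B \in \mathbb{R}^{n\times n}$ differ in Frobenius norm by at most $2\|\mathbf{A}-\B\|_F/(\sigma_n(\mathbf{A})+\sigma_n(\B))$, where $\sigma_n$ is the smallest singular value. Gawlik and Leok \cite[Lemma 9]{gl} used such a bound to control a polar factor by a skew-symmetric part. Inequality \eqref{eq:skew} below is of this kind and is not new: it follows from Li's bound applied to a matrix and its symmetric part. We will derive it directly in a few lines, so that no perturbation theorem is needed.

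\subsection{Unitary Operator Learning Formulation and Algorithm}
Let the columns of $\bP\in\mathbb{R}^{n\times N}$ be the training signals, and let $s$ be a sparsity level. The learning problem for $\bW\in\mathbb{R}^{n\times n}$ and $\Z\in\mathbb{R}^{n\times N}$ is
\begin{equation*}
\min_{\bW,\Z}\ \|\bW\bP-\Z\|_F^2 \quad \text{s.t.}\quad \bW^T\bW=\Id,\ \ \|\Z_{(\cdot,j)}\|_0\leq s\ \ \forall j.
\end{equation*}
Alternating minimization starts from a matrix $\bW^0$, which need not be unitary, and computes for $t=1,2,\dots$
\begin{equation}\label{alg}
\begin{aligned}
\Z^t &= H_s(\bW^{t-1}\bP) &&\text{(sparse coding)},\\
\bW^t &= \V\U^T, \ \text{ where }\ \bP{\Z^t}^T=\U\bSigma\V^T \qquad &&\text{(operator update)}.
\end{aligned}
\end{equation}
Here $H_s$ keeps the $s$ entries of largest magnitude in each column and sets the others to zero, and $\U\bSigma\V^T$ is any full singular value decomposition (SVD).

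\subsection{Contributions}
Our proof rests on the following observation. If $\M\bv=\sigma\bu$ and $\M^T\bu=\sigma\bv$ for a square matrix $\M$, then
\begin{equation}\label{eq:key}
(\M+\sigma\,\Id)(\bu-\bv)=\M\bu-\sigma\bv=(\M-\M^T)\bu .
\end{equation}
The error after an operator update is the distance between the left and right singular vectors of a nearly symmetric matrix, and \eqref{eq:key} bounds this distance at once. There are no series, remainders, matrix square roots or Kronecker products, and orthogonal coefficients need no separate convergence argument. The resulting theorem is stronger than that of \cite{rmn}.

Identity \eqref{eq:key} is a single-vector form of the Sylvester equations that underlie bounds such as Li's. We also keep two elementary ideas from \cite{rmn}: thresholding finds the correct support near the solution, and diagonal entries cancel in $\M-\M^T$. Everything we use is proved below.

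\subsection{Organization}
Section~\ref{sec2} contains the assumptions, results, and proofs. Section~\ref{sec3} gives an example in which the iterates can be computed exactly, and Section~\ref{sec4} concludes.

\section{Convergence Analysis} \label{sec2}
We work in the setting and notation of \cite{rmn}, which we recall before stating the results.

\subsection{Notation}
The $k$th row and $j$th column of $\M$ are $\M_{(k,\cdot)}$ and $\M_{(\cdot,j)}$. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_2$ for the Euclidean and spectral norms. A superscript $t$ is an iteration index on a matrix and a power on a scalar. Let $\D_k$ be the $n\times n$ identity with its $(k,k)$ entry set to zero. For the matrix $\Zopt$ of $(A_1)$ below, let $\tilde{\D}_k$ be the $N\times N$ diagonal projection onto the support of its $k$th row. Define
\begin{equation*}
\kappa=\frac{\sigma_1(\Zopt)}{\sigma_n(\Zopt)},\qquad
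\mu=\max_{1\leq k\leq n}\|\D_k\Zopt\tilde{\D}_k\|_2,\qquad
\nu=\max_{1\leq k\leq n}\|\D_k\Zopt\tilde{\D}_k\Zopt^T\|_2,
\end{equation*}
where the condition number $\kappa$ is infinite if $\Zopt$ has rank less than $n$. Finally, let $\beta(\z)$ be the smallest magnitude of a nonzero entry of $\z$, and put
\begin{equation*}
\epsilon_1=\frac12\min\bigl\{\beta(\z)/\|\z\|_2 \,:\, \z \text{ is a column of } \Zopt\bigr\}.
\end{equation*}

\subsection{Assumptions}
The assumptions of \cite{rmn} are the following.
\begin{enumerate}[label=$(A_{\arabic*})$]
\itemsep0em
\item \textbf{Generative model:} $\Wopt\bP=\Zopt$ with $\Wopt$ unitary, and $\|\bP\|_2=1$.
\item \textbf{Sparsity:} Each column of $\Zopt$ has exactly $s$ nonzero entries.
\item \textbf{Spectral property:} $\kappa$ is finite and $\kappa^4\mu<1$.
\item \textbf{Orthogonal coefficients:} $\Zopt\Zopt^T=\Id$.
\item \textbf{Initialization:} $\|\bW^0-\Wopt\|_F\leq\epsilon$.
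\end{enumerate}
Under $(A_1)$ we have $\|\Zopt\|_2=1$. Hence $\nu\leq\mu$, the smallest eigenvalue of $\Zopt\Zopt^T$ is $\kappa^{-2}$, and $(A_4)$ is just the special case $\kappa=1$.

\subsection{Results}
Theorem~\ref{thm:main} is the convergence result in the form that the proof produces. Corollary~\ref{coro} restates it in the terms of \cite{rmn}.

\subsubsection{Main Results}
\begin{theorem}\label{thm:main}
Suppose that $(A_1)$, $(A_2)$, and $(A_5)$ hold with $\epsilon<\min(\epsilon_1,\ \kappa^{-2}-\nu)$. Then for all $t\geq1$, the iterates \eqref{alg} satisfy
\begin{equation}\label{eq:main}
\|\Z^t-\Zopt\|_F\leq q^{t-1}\epsilon,\qquad \|\bW^t-\Wopt\|_F\leq q^t\epsilon,
\end{equation}
where $q=\nu/(\kappa^{-2}-\epsilon)<1$.
\end{theorem}

\begin{corollary}\label{coro}
Under $(A_1)$--$(A_3)$, Theorem~\ref{thm:main} applies to every sufficiently small $\epsilon>0$, and its contraction factor satisfies
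\begin{enumerate}[label=\textup{(\alph*)}]
\itemsep0em
\item $q\leq\kappa^2\mu+\kappa^2\epsilon$;
\item $q\leq\kappa^4\mu$, if $\kappa>1$ and $\epsilon\leq\kappa^{-2}-\kappa^{-4}$, or if $\kappa=1$ and $\epsilon\leq1-\mu$.
\end{enumerate}
\end{corollary}

Theorem~2.2 of \cite{rmn} asserts \eqref{eq:main} under $(A_1)$--$(A_3)$ and $(A_5)$ for small $\epsilon$, with a factor equal to $\kappa^4\mu$ up to an $O(\epsilon)$ correction. Theorem~2.1 there is the case $(A_4)$. Since $\kappa\geq1$, part~(a) already contains both theorems. Part~(b) shows that they remain true with no correction at all.

\subsubsection{Convergence Rate and Radius}
Theorem~\ref{thm:main} requires only $\kappa^2\nu<1$ in place of $\kappa^4\mu<1$, and its factor tends to $\kappa^2\nu$ as $\epsilon\to0$. Under $(A_4)$ we will see that $\nu=\mu^2$, so the limiting factor is the square of the one in \cite{rmn}. In that case our radius is $\min(\epsilon_1,1-\mu^2)$, while the radius in \cite[Proposition 2]{rmn} is at most $\min(\epsilon_1,(1-\mu)/5)$.

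\subsection{Proofs of Theorem and Corollary}
We prove one lemma for each step of \eqref{alg} and finish by induction.

\subsubsection{Proof of Theorem~\ref{thm:main}}
Replacing $\bP$ by $\Wopt\bP$, each $\U$ by $\Wopt\U$, and each transform $\bW$ by $\bW\Wopt^T$ preserves the iteration and all errors. We may therefore assume that $\Wopt=\Id$ and $\bP=\Zopt$. Write $\E^t=\bW^t-\Id$ and $\bDelta^t=\Z^t-\Zopt$.

\begin{lemma}[Sparse coding]\label{lem:z}
If $\|\E^{t-1}\|_F<\epsilon_1$, then
\begin{equation}\label{eq:rows}
\bDelta^t_{(k,\cdot)}=\E^{t-1}_{(k,\cdot)}\,\Zopt\tilde{\D}_k \qquad (1\leq k\leq n),
\end{equation}
and consequently $\|\bDelta^t\|_F\leq\|\E^{t-1}\|_F$.
\end{lemma}
\begin{proof}
Let $\z$ be a column of $\Zopt$. Since $\|\E^{t-1}\z\|_2<\beta(\z)/2$, the entries of $\bW^{t-1}\z=\z+\E^{t-1}\z$ have magnitude above $\beta(\z)/2$ on the support of $\z$ and below $\beta(\z)/2$ elsewhere. Thus $H_s$ keeps exactly the entries of $\Zopt+\E^{t-1}\Zopt$ on the support of $\Zopt$, which is \eqref{eq:rows}. The norm bound follows from $\|\Zopt\tilde{\D}_k\|_2\leq1$.
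\end{proof}

\begin{lemma}[Operator update]\label{lem:w}
If $\|\E^{t-1}\|_F\leq\epsilon$, then $\|\E^t\|_F\leq q\,\|\E^{t-1}\|_F$.
\end{lemma}
\begin{proof}
The matrix decomposed in \eqref{alg} is $\M=\Zopt\Zopt^T+\Zopt{\bDelta^t}^T=\U\bSigma\V^T$. Lemma~\ref{lem:z} gives $\|\Zopt{\bDelta^t}^T\|_2\leq\epsilon$, so with $a=\kappa^{-2}-\epsilon>0$,
\begin{equation}\label{eq:pos}
\x^T\M\x\geq a\|\x\|_2^2\qquad\text{for all }\x\in\mathbb{R}^n.
\end{equation}
Let $\bu,\bv$ be corresponding columns of $\U,\V$, with singular value $\sigma=\|\M\bv\|_2\geq\bv^T\M\bv\geq a$. By \eqref{eq:pos} and \eqref{eq:key},
\begin{equation*}
2a\|\bu-\bv\|_2^2\leq(\bu-\bv)^T(\M+\sigma\,\Id)(\bu-\bv)=(\bu-\bv)^T(\M-\M^T)\bu,
\end{equation*}
and hence $2a\|\bu-\bv\|_2\leq\|(\M-\M^T)\bu\|_2$. Square this and sum over the columns. Since $\E^t=(\V-\U)\U^T$ and $\U$ is unitary, we obtain
\begin{equation}\label{eq:skew}
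2a\|\E^t\|_F=2a\|\U-\V\|_F\leq\|\M-\M^T\|_F.
\end{equation}
Now $\M-\M^T=\B-\B^T$, where $\B$ is $\Zopt{\bDelta^t}^T$ with its diagonal set to zero. By \eqref{eq:rows}, the $k$th column of $\B$ is $\D_k\Zopt\tilde{\D}_k\Zopt^T\bigl(\E^{t-1}_{(k,\cdot)}\bigr)^T$. Therefore $a\|\E^t\|_F\leq\|\B\|_F\leq\nu\|\E^{t-1}\|_F$.
\end{proof}

The condition on $\epsilon$ gives $q<1$. By $(A_5)$, Lemma~\ref{lem:w}, and induction, $\|\E^t\|_F\leq q^t\epsilon\leq\epsilon$ for all $t\geq0$. Lemma~\ref{lem:z} then gives $\|\bDelta^t\|_F\leq q^{t-1}\epsilon$ for all $t\geq1$. \hfill$\square$

\subsubsection{Proof of Corollary~\ref{coro}}
By $(A_3)$, $\nu\leq\mu<\kappa^{-4}\leq\kappa^{-2}$, so the radius in Theorem~\ref{thm:main} is positive. Part~(a) follows from $\kappa^{-2}q=\nu+q\epsilon\leq\mu+\epsilon$.

In part~(b), if $\kappa>1$ then $\kappa^{-2}-\epsilon\geq\kappa^{-4}$, so $q\leq\kappa^4\mu$. If $\kappa=1$, the $k$th column of $\Zopt\tilde{\D}_k\Zopt^T$ equals that of $\Zopt\Zopt^T=\Id$, and $\D_k$ annihilates it. Hence
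\begin{equation*}
\D_k\Zopt\tilde{\D}_k\Zopt^T=\D_k\Zopt\tilde{\D}_k\Zopt^T\D_k=(\D_k\Zopt\tilde{\D}_k)(\D_k\Zopt\tilde{\D}_k)^T .
\end{equation*}
Thus $\nu=\mu^2$, and $q=\mu^2/(1-\epsilon)\leq\mu$ when $\epsilon\leq1-\mu$. \hfill$\square$

\section{An Example} \label{sec3}
This section is not needed for the results above. It shows that the limiting factor $\kappa^2\nu$ is attained.

Fix $2\leq s<n$ and put $\theta=(s-1)/(n-1)$. Take $\Wopt=\Id$, and let the columns of $\Zopt$ be all $N=2^s\binom ns$ vectors with exactly $s$ nonzero entries, each equal to $\pm\sqrt{n/(sN)}$. This is an exactly balanced version of the random sign model in \cite{rmn}. A given index lies in a fraction $s/n$ of the supports, and a given pair lies in a fraction $\theta s/n$. Together with the symmetry of the signs, this gives
\begin{equation}\label{eq:moments}
\Zopt\Zopt^T=\Id,\qquad \Zopt\tilde{\D}_k\Zopt^T=\theta\D_k+(\Id-\D_k).
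\end{equation}
So $\kappa=1$, $\nu=\theta$, and $\mu=\sqrt{\theta}$.

Let $\bR(\phi)$ rotate the first two coordinates by $\phi\in(0,\pi/2)$, so that $\|\bR(\phi)-\Id\|_F=2\sqrt2\sin(\phi/2)$. Suppose that $\bW^{t-1}=\bR(\phi_{t-1})$ has error less than $\epsilon_1$. By \eqref{eq:rows} and \eqref{eq:moments}, $\Z^t\bP^T$ is $\bW^{t-1}$ with its off-diagonal entries multiplied by $\theta$. That is, for some $r>0$,
\begin{equation*}
\Z^t\bP^T=\bR(\phi_t)\operatorname{diag}(r,r,1,\dots,1),\qquad \tan\phi_t=\theta\tan\phi_{t-1}.
\end{equation*}
As $\bW^t$ is the unique orthogonal polar factor of this matrix, $\bW^t=\bR(\phi_t)$. Starting from a small angle $\phi_0$, we get $\tan\phi_t=\theta^t\tan\phi_0$ for every $t$. The ratio of successive errors in $\bW^t$ therefore tends to $\theta=\kappa^2\nu$.

\section{Conclusion} \label{sec4}
Local linear convergence of unitary transform learning follows from support recovery and one identity for singular vectors. The argument proves the theorem of \cite{rmn} in full, under a weaker spectral condition and with explicit constants. It still relies on the radius $\epsilon_1$, within which thresholding makes no mistakes. It does not explain the convergence from distant initializations observed in \cite{rmn}, which would require an analysis of the iterations before the support is found.

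\end{document}
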